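# Exact Coordinated Learning of Multiple Neighborhoods on a Directed Acyclic Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—The causal effects of a few target variables can be computed from their parent sets, so it is natural to learn a directed acyclic graph (DAG) only near the targets. Smith and Zhou proposed to coordinate this learning across several neighborhoods, and stated that their algorithm recovers a certain partial ancestral graph under an assumption on inducing paths. We show that this graph is not identifiable, and we replace their theorem with an exact result that needs no structural assumption. For every DAG, target set and bound on the order of the tests, our algorithm determines precisely which joint assignments of parent sets are compatible with the local information. Each accepted assignment is realized by a DAG on the original nodes, so no sound method can conclude more from that information. For fixed positive order and neighborhood size, the number of tests is optimal in the worst case up to a constant factor. For Gaussian data we prove high-dimensional consistency, together with a finite-sample soundness guarantee that allows arbitrarily weak correlations between neighborhoods.

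## I. Introduction

Learning a whole causal DAG is costly, and it is unnecessary when only a few variables are candidates for intervention. The effect of intervening on one variable can be calculated from its parent set [2]. In linear models, the effect of a joint intervention can be calculated from the parent sets of all the intervened variables, provided that these sets occur together in one DAG [3]. A local method should therefore report which parent sets are possible and which combinations of them are possible.

The Coordinated Multi-Neighborhood Learning (CML) algorithm of Smith and Zhou [1] finds the Markov blankets of the targets and of their first-order neighbors. It then runs conditional independence (CI) tests inside the union of these blankets, allowing one neighborhood to orient edges in another. Theorem 2 of [1] asserts that the population output is a specified partial ancestral graph (PAG), provided that certain inducing paths are absent. Theorem 5 of [1] is its high-dimensional Gaussian version. In this paper we determine exactly what such blankets and tests reveal about the parent sets.

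### A. Relevant Work

MB-by-MB [4], LDECC [5] and recent methods for latent variables [6] aim to match a global algorithm around one target. They enlarge the search until the target is resolved, which may involve the entire graph. Loranchet and Assaad [7] study the information in PC-style tests started within a fixed radius of one target. Those tests may involve any node.

For tests of bounded order on all nodes, see [8], [9]. FCI [10] and its bounded-order variants [11], [12] can be run on a subset of the nodes. They describe ancestral graphs with unrestricted latent variables, whereas here the node set and some Markov blankets are prescribed. With general background knowledge, complete orientation of ancestral graphs is NP-hard [13].

Several of our ingredients come from earlier work. Inferring non-ancestry from an independence and related dependences is standard [14]. Gupta et al. [5] turn such inferences into parents through minimal separators, and our condition (C3) and Lemma 7 adapt their idea. Descendants are detected by conditioning on parents in [15]. The normal form in our completeness proof is modeled on Zhang's orientation of the chordal circle components of a PAG [10]. Our lower bound adapts the missing-edge construction of [16], [17], and condition (B2) is in the spirit of $k$-triangle-faithfulness [18]. The main new step is to show that a few necessary conditions are jointly sufficient, by rebuilding the untested part of the DAG without changing any test answer or known blanket.

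### B. Contribution

We introduce the Exact Multi-Neighborhood Learning (EML) algorithm and prove the following.

- The PAG in [1, Theorem 2] cannot be recovered by any algorithm, even under the assumption made there, and CML can reverse an edge at a target (Proposition 1).
- EML is sound and complete for joint parent sets on every DAG and at every test order. It needs neither the inducing path assumption nor a bound on the size of separating sets (Theorem 2).
- Its number of tests has a matching lower bound (Theorem 4).
- For Gaussian data it is consistent in high dimensions, and it remains sound without strong faithfulness between neighborhoods (Theorem 5).

Section II collects the graphical background. Section III gives the counterexample, the algorithm and its guarantees. Section IV concludes, and the main proofs are in the Appendix.

## II. Preliminaries

Let $G$ be a DAG on a finite set $V$. We write $pa(i)$ for the parents of $i$, $adj(i)$ for its adjacent nodes, and $fa(i)=pa(i)\cup\{i\}$ for its *family*. The set $an(A)$ of ancestors of $A$ includes $A$. The *neighborhood* $NB_i$ is the union of the families containing $i$, and the *Markov blanket* is $mb(i)=NB_i\setminus\{i\}$. We denote $d$-separation by $\perp$. A subscript names the DAG when needed. Under faithfulness, a CI oracle reports $d$-separation.

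### A. Moral and Chordal Graphs

The moral graph $M(A)$ has node set $an(A)$, and two nodes are adjacent if they belong to a common family $fa(x)$ with $x\in an(A)$. It grows with $A$. We use the following standard facts [19], [20].

- **(F1)** For disjoint sets, $A\perp B\mid S$ if and only if $S$ separates $A$ from $B$ in $M(A\cup B\cup S)$. This holds if and only if $u\perp v\mid S$ for all $u\in A$ and $v\in B$.
- **(F2)** If $u\perp v\mid S$, then $u\perp v\mid S\cap an(\{u,v\})$. This follows from (F1).
- **(F3)** For $u\notin fa(v)$, we have $u\perp v\mid pa(v)$ if and only if $u$ is not a descendant of $v$.
- **(F4)** DAGs with the same skeleton and $v$-structures are Markov equivalent: they have the same $d$-separations. They also have the same Markov blankets.

An order of the nodes of an undirected graph is *perfect* if the earlier neighbors of each node form a clique. Graphs with a perfect order are *chordal*, as are their induced subgraphs. A node is *simplicial* if its neighbors form a clique. By Dirac's theorem [21], a chordal graph with a node outside a given clique has a simplicial node outside that clique.

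### B. CML Algorithm

For a target set $T$, let $N=\bigcup_{t\in T}NB_t$. A path is *inducing relative to* $V\setminus N$ if each of its intermediate nodes in $N$ is a collider and an ancestor of an endpoint.

The graph $G_N^*$ of [1] starts from the subgraph of $G$ over $N$. Two nodes that share no target neighborhood are joined if there is such a path between them. The new edge points from ancestor to descendant, and is bidirected if neither node is an ancestor of the other. Assumption 1 of [1] excludes inducing paths between two nodes of $NB_t$ that pass through $N\setminus NB_t$.

CML deletes edges using separating sets from $N$, deletes further edges inside each target neighborhood using subsets of Markov blankets, and then applies the FCI orientation rules. Theorem 2 of [1] states that, under faithfulness and Assumption 1 of [1], the result is the PAG of $G_N^*$.

## III. EML Algorithm

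We begin with an example that explains why a different ground truth is needed. Let $T=\{1,6\}$, and let $G_1$ and $G_2$ share the edges
$$3\to4\to6,\qquad 3\to5\to6 .$$
In addition, $G_1$ has $1\to2\to3$, while $G_2$ has $1\leftarrow2\leftarrow3$.

**Proposition 1.** *The DAGs $G_1$ and $G_2$ are Markov equivalent and satisfy Assumption 1 of [1], but their graphs $G_N^*$ have different PAGs. On both DAGs, CML outputs $2\to1$.*

*Proof.* Equivalence follows from (F4). The target neighborhoods are $\{1,2\}$ and $\{4,5,6\}$. No path between two nodes of one passes through the other, so the assumption holds. Nodes 4 and 5 are non-adjacent in $G_N^*$. This graph contains $4\leftarrow2\to5$ for $G_1$ and $4\leftrightarrow2\leftrightarrow5$ for $G_2$, so the unshielded colliders differ.

CML keeps the edges $(1,2)$, $(2,4)$ and $(2,5)$. It deletes $(1,4)$ and $(1,5)$ with separating sets containing 2. In its second phase it deletes $(4,5)$ with separating set $\{3\}$. It therefore makes 2 a collider between 4 and 5, and the first FCI rule gives $2\to1$. ∎

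A Gaussian distribution faithful to one of these DAGs is faithful to the other. Hence Theorems 2, 3 and 5 of [1] do not hold as stated.

### A. Algorithm Details

Fix sets $N\subseteq W\subseteq V$ such that $NB_i$ is known and contained in $W$ for each $i\in N$. The setting of [1] is
$$N=\bigcup_{t\in T}NB_t,\qquad W=\bigcup_{i\in N}NB_i ,$$
but our results hold for every such pair. For an integer $m\ge0$, let $\mathcal S_m$ consist of all subsets of $W$ of size at most $m$ and all subsets of each $NB_i$, $i\in N$.

A *query* is a triple $(u,v,S)$ with $S\in\mathcal S_m$ and distinct $u,v\in W\setminus S$. Its *support* is $\sigma=\{u,v\}\cup S$. It is a *separation* if $u\perp v\mid S$. Every test that CML makes with maximum separating set size $m$ is a query.

A query is a *witness* for $w\in W\setminus\sigma$ if
$$u\perp v\mid S,\qquad u\not\perp w\mid S,\qquad v\not\perp w\mid S .$$
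A witness certifies that no node of its support is a descendant of $w$ (Lemma 6). Let $R_w$ be the union of the supports of all witnesses for $w$. For $i\in N$ and $Q\subseteq mb(i)$, let
$$\Delta_i(Q)=\{w\in W\setminus(Q\cup\{i\}) : w\not\perp i\mid Q\}.$$
An *assignment* is a collection $(Q_i)_{i\in U}$ with $U\subseteq N$ and $Q_i\subseteq mb(i)$.

**Algorithm 1** (Exact Multi-Neighborhood Learning)

1. Run all queries, and compute the sets $R_w$ and $\Delta_i(Q)$.
2. For each $i\in N$, let $\mathcal L_i$ be the list of all $Q\subseteq mb(i)$ such that:
   - **(C1)** there is no separation $(u,v,S)$ with $u,v\in Q\cup\{i\}$ and $i\in\sigma\subseteq NB_i$;
   - **(C2)** $i\notin R_q$ for every $q\in Q$;
   - **(C3)** $\Delta_i(Q)\cap R_i=\emptyset$.
3. *Accept* an assignment $(Q_i)_{i\in U}$ if each $Q_i\in\mathcal L_i$ and the arcs
$$q\to i\quad(q\in Q_i),\qquad i\to w\quad(w\in\Delta_i(Q_i)),\qquad i\in U, \tag{1}$$
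form an acyclic graph on $W$.

The output consists of the lists and the sets $\Delta_i(Q)$. Step 3 is applied to any assignment of interest and needs no further tests.

In the example, $(4,5,\{3\})$ is a witness for node 6, which gives $\mathcal L_6=\{\{4,5\}\}$. The list $\mathcal L_1=\{\emptyset,\{2\}\}$ correctly leaves the edge $(1,2)$ undirected. The empty set belongs to both $\mathcal L_1$ and $\mathcal L_4$, but choosing it for both nodes creates the cycle $1\to4\to1$ in (1).

### B. Theoretical Analysis

Let $[G]_m$ be the class of DAGs on $V$ that agree with $G$ on $mb(i)$ for all $i\in N$ and on the answer to every query. This class is our ground truth.

**Theorem 2.** *Let $G$ be any DAG and $m\ge0$, and let the queries be answered by $d$-separation in $G$. Algorithm 1 accepts $(Q_i)_{i\in U}$ if and only if there is a DAG $H\in[G]_m$ with*
$$pa_H(i)=Q_i\quad\text{for all } i\in U .$$
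*In every such $H$, the proper descendants of $i\in U$ in $W$ are exactly $\Delta_i(Q_i)$.*

Consequently, a procedure that sees only the blankets and the query answers, and never rejects the true parent sets, must accept every assignment that EML accepts.

All members of $[G]_m$ have the same adjacencies at $N$ (Lemma 6). Let $\mathcal E_m$ consist of the edges with an endpoint in $N$, each directed if and only if all members of $[G]_m$ agree on its direction. Theorem 2 with $U=\{i\}$ recovers this graph. For $j\in adj(i)$, the edge is $j\to i$ if $j$ belongs to every set in $\mathcal L_i$, it is $i\to j$ if $j$ belongs to none, and it is undirected otherwise.

**Remark 1.** EML also finds orientations that CML misses. If $G$ consists of $1\to3\leftarrow2$ and $3\to4$, with $T=\{4\}$, then CML leaves $(3,4)$ undirected. The witness $(1,2,\emptyset)$ directs it in $\mathcal E_0$.

Theorem 2 places no condition on $m$. A bound on separating sets, analogous to (A3) of [1], serves only to show that a larger $m$ would add nothing.

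**Corollary 3.** *Suppose that every pair in $W$ that is $d$-separated by some subset of $W$ is $d$-separated by a member of $\mathcal S_m$. Then Algorithm 1 accepts the same assignments at order $m$ as at every higher order.*

Put $D=|W|$ and $b=\max_{i\in N}|NB_i|$. The number $L$ of queries satisfies
$$L\le\binom D2\Big(|N|2^b+\sum_{s\le m}\binom Ds\Big), \tag{2}$$
and the remaining work is polynomial in $L$. For fixed $b$ and $m\ge1$, this is $O(D^{m+2})$ tests, whatever the size of $V$. The exponent cannot be lowered.

**Theorem 4.** *Consider a deterministic procedure that is given the blankets of $N$ and may test $d$-separation of two nodes given a set of any size. Suppose that, on every DAG, it reports only correct arrows and reports all arrows of $\mathcal E_m$. For every $k\ge m+3$, there is a DAG with $|T|=k$, $D=3k$ and $b=3$ on which it makes at least*
$$\binom k2\sum_{s\le m}\binom{k-2}{s}$$
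*tests.*

Taking $m=k-3$ shows that coordination at unrestricted order needs exponentially many tests in the number of targets, even when each target neighborhood has two nodes. This is why completeness at each fixed order is useful.

### C. Consistency for the Gaussian Case

Suppose that we have $n$ independent observations from a nonsingular Gaussian distribution that is Markov to $G$. Write $\rho_{u,v\mid S}$ and $\hat\rho_{u,v\mid S}$ for the population and sample partial correlations.

Given $0<c\le1$ and $\lambda\ge0$, the sample version of EML declares a query *independent* if $|\hat\rho_{u,v\mid S}|<c/2$ and *dependent* if $|\hat\rho_{u,v\mid S}|>\lambda+c/2$. These declarations replace $\perp$ and $\not\perp$ in Algorithm 1. A query between the thresholds is not used.

**Assumption 1.** The following hold, where $(u,v,S)$ ranges over the queries.

- **(B1)** If $i\in N$, $u,v\in fa(i)$ and $i\in\sigma\subseteq NB_i$, then $|\rho_{u,v\mid S}|\ge c$.
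- **(B2)** If some $w\in(W\cap an(\sigma))\setminus\sigma$ has $|\rho_{u,w\mid S}|>\lambda$ and $|\rho_{v,w\mid S}|>\lambda$, then $|\rho_{u,v\mid S}|\ge c$.
- **(B3)** The sets $N$, $W$ and $NB_i$, $i\in N$, are recovered with probability at least $1-\delta$.

Every assignment rejected by the population algorithm has a *refutation*, meaning a set of correct query answers that forces rejection. One answer suffices for (C1), three for (C2), four for (C3), and $|U|$ for a cycle.

**Theorem 5.** *Suppose that Assumption 1 holds. Let $s=\max(b,m)$ and $n\ge s+3$. With probability at least*
$$1-\delta-8L\exp\{-(n-s-1)c^2/128\},$$
*the following hold simultaneously.*

1. *The true assignment $(pa_G(i))_{i\in U}$ is accepted for every $U\subseteq N$.*
2. *An assignment is rejected whenever it has a refutation all of whose dependences satisfy $|\rho|\ge\lambda+c$.*

*If $|\rho_{u,v\mid S}|\ge c$ for every $d$-connected query, then (B1) and (B2) hold with $\lambda=0$. In that case, with the same probability, the output equals the population output of Theorem 2.*

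By (2), the error probability is at most $\delta+\alpha$ once
$$n\ge C_0\,c^{-2}\big(b+(m+1)\log D+\log(1/\alpha)\big)$$
for an absolute constant $C_0$. Unlike [1, Theorem 5], this requires no inducing path assumption, no bound on separating sets between neighborhoods, no polynomial growth of $D$, and no bound keeping partial correlations away from one. The last statement of the theorem does impose strong faithfulness on all our queries, which are more numerous than the triples in (A4) of [1]. Parts 1 and 2 do not require it.

**Remark 2.** Condition (B2) excludes cancellation but permits decay. Consider a stationary Gaussian Markov chain with lag-one correlation $0<\theta<1$ and two targets $r$ steps apart. The margin in (A4) of [1] is at most $\theta^r$. Given $S$, one of the three partial correlations among any three other nodes is the product of the remaining two. Hence $|\rho_{u,v\mid S}|\ge|\rho_{u,w\mid S}\,\rho_{v,w\mid S}|$, and (B2) holds whenever $c\le\lambda^2$. By stationarity, (B1) holds with a constant depending only on $\theta$. Thus $c$ can be chosen independently of $r$.

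## IV. Conclusion

The local information used in multi-neighborhood learning restricts the parent sets through three conditions on each set and one acyclicity condition on their combination. Theorem 2 shows that it imposes no other restriction, for any DAG and any test order. Our results are theoretical, and we have not compared EML with CML on data. EML generally makes more tests than CML, and Theorem 4 justifies this cost only in the worst case. Adaptive choice of the queries and data-driven choice of $c$ and $\lambda$ are left for future work.

## Appendix: Proofs of Theoretical Results

Let $\Gamma$ be the undirected graph on $W$ in which two nodes are adjacent when no query separates them. Nodes of $W$ that are adjacent in $G$ are adjacent in $\Gamma$. Objects defined from the query answers are the same for all members of $[G]_m$, and each lemma may be applied to any member.

### A. Witnesses and Blocks

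**Lemma 6.**

(a) *If $(u,v,S)$ is a witness for $w$, then $w\notin an(\sigma)$, and it is a witness for every descendant of $w$ in $W$.*

(b) *If $u,v$ are non-adjacent in $\Gamma$, there is a separation $(u,v,S)$ with $S\subseteq an(\{u,v\})$.*

(c) *If $i\in N$ and $u\in W\setminus\{i\}$ are non-adjacent in $G$, there is a separation $(i,u,S)$ with $S\subseteq mb(i)$. Hence $i$ has the same neighbors in $G$ and $\Gamma$.*

*Proof.* (a) If $w\in an(\sigma)$, then by (F1) $w$ is connected to both $u$ and $v$ in $M(\sigma)-S$, contrary to $u\perp v\mid S$. So a directed path from $w$ to a descendant $w'$ avoids $\sigma$. Appending it to a path from $u$ to $w$ in $M(\{u,w\}\cup S)-S$ shows that $u\not\perp w'\mid S$. The same holds for $v$.

(b) Apply (F2), noting that $\mathcal S_m$ is closed under subsets.

(c) A common child of $i$ and $u$ is an ancestor of neither, so they are non-adjacent in $M(\{i,u\})$. Take $S$ to be the neighbors of $i$ in this graph. ∎

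For the next three lemmas, fix $i\in N$ and write $R=R_i$.

**Lemma 7.** *Among the subsets of $adj(i)$ satisfying (C3), there is one, $P_i$, contained in all the others. Moreover $P_i\subseteq pa(i)$.*

*Proof.* By Lemma 6(a), $i\notin an(R)$. Thus $M(R\cup\{i\})$ contains no child of $i$, and the neighbors of $i$ there are its parents. Let $P_i$ be the set of parents $p$ reached from $R$ by a path in this graph that meets $pa(i)$ only in $p$. Paths of length zero are allowed.

Every path from $R$ to $i$ meets $P_i$, so $P_i$ satisfies (C3) by (F1). If $Q\subseteq adj(i)$ omits some $p\in P_i$, then the path defining $p$, extended to $i$, avoids $Q$. By (F1), $Q$ violates (C3). ∎

Write $P=P_i$. The *block* $K=K_i$ is the set of $w\in W\setminus P$ such that:

- **(K1)** $w=i$ or $w\not\perp i\mid P$;
- **(K2)** every witness for $w$ is a witness for $i$;
- **(K3)** $w$ is adjacent in $\Gamma$ to every node of $P$.

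Both $P$ and $K$ are determined by the query answers. We have $i\in K$, so $P\subseteq an(K)$. Also $K\cap R=\emptyset$, because $i\notin R$ and $P$ satisfies (C3). Let $M^*=M(K\cup R)$, and let $C$ be the connected component of $i$ in $M^*-P$.

**Lemma 8.**

(a) *If a separation $(u,v,S)$ is not a witness for $i$, in particular if $\sigma\not\subseteq R$, then $S$ separates $u$ from $v$ in $M(\sigma\cup K)$.*

(b) *We have $K\subseteq C\subseteq an(K)$ and $C\cap R=\emptyset$. If $x\in an(K\cup R)$ and $fa(x)$ meets $C$, then $fa(x)\subseteq C\cup P$. Every edge of $M^*$ with an end in $C$ is an edge of $M(K)$.*

(c) *We have $C\cap W=K$. Any two nodes of $K$ are $d$-connected given $P$. Every node of $K$ has the same witnesses as $i$ and lies outside $an(R\cup P)$.*

(d) *Every topological order of $G$ restricts to a perfect order of $\Gamma[K]$.*

*Proof.* (a) Suppose that $u$ and $v$ are connected in $M(\sigma\cup K)-S$. Join two nodes of $\{u,v\}\cup(K\setminus S)$ when they are $d$-connected given $S$. Then $u$ and $v$ lie in the same component. Otherwise the component of $u$ would be $d$-separated from the rest of this set, and (F1) would separate $u$ from $v$ in $M(\sigma\cup K)$.

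Take a shortest path $u=w_0,w_1,\dots,w_k=v$ in this auxiliary graph. We have $k\ge2$, and the intermediate nodes lie in $K$. The query $(w_0,w_2,S)$ is a witness for $w_1$, and hence for $i$ by (K2). Thus $w_2\in R$, so $w_2\notin K$ and $w_2=v$. This makes $(u,v,S)$ a witness for $i$, a contradiction.

(b) By (K1) and (F1), $K\subseteq C$. Let $r\in R\setminus P$ and $w\in K\setminus\{i\}$. The separation $(i,r,P)$ is not a witness for $i$, so it is not a witness for $w$. Since $w\not\perp i\mid P$, it follows that $w\perp r\mid P$. Hence $K\perp R\setminus P\mid P$, and (F1) gives $C\cap R=\emptyset$.

A directed path from $C$ to $R$ must therefore meet $P\subseteq an(K)$, so $C\subseteq an(K)$. A family $fa(x)$ with $x\in an(K\cup R)$ is a clique of $M^*$. If it meets $C$, it lies in $C\cup P$, and in particular $x\in an(K)$. This proves the last two claims.

(c) By (b), $C$ is connected in $M(K)$ and disjoint from $R$. Thus (a) gives
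$$w\not\perp w'\mid S\quad\text{for distinct }w,w'\in C\cap W\text{ and }S\in\mathcal S_m\text{ with }S\cap C=\emptyset. \tag{3}$$
Fix $w\in C\cap W$. By (3), it satisfies (K1). It is an ancestor of some $w^*\in K$, so it satisfies (K2) by Lemma 6(a).

Conversely, let $(u,v,S)$ be a witness for $i$, and suppose $w\ne i$. The support lies in $R$, so $w\not\perp i\mid S$ by (3). If $u\perp w\mid S$, then $(u,w,S)$ is a witness for $i$, contrary to $w\notin R$. The same applies to $v$. Hence $w$ and $i$ have the same witnesses, and $w\notin an(R)$.

Next put $P'=P\cap an(R\cup\{w\})$, and let $r\in R\setminus P$. Since $r\notin C$, we have $r\perp w\mid P$. By (F2), some subset of $P'$ also $d$-separates $r$ and $w$. By (a), that subset separates them in $M(\{r\}\cup K)$, and therefore so does $P'$. As $C$ is connected there and avoids $P'$, we obtain $r\perp i\mid P'$. Since $R\cap P\subseteq P'$, the set $P'$ satisfies (C3), and Lemma 7 gives $P'=P$. Every node of $P$ is thus an ancestor of $R$ or a proper ancestor of $w$. In neither case can it be a descendant of $w$, so $w\notin an(P)$.

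It remains to prove (K3) when $w\ne w^*$. If it fails, there are $p\in P$ and a separation $(w,p,S)$ with $S\subseteq an(\{w,p\})$. No proper descendant of $w$ lies in $an(\{w,p\})$, so a directed path gives $w\not\perp w^*\mid S$. Also $p\not\perp w^*\mid S$ by (K3) for $w^*$. The separation is then a witness for $w^*$, and hence for $i$, contrary to $w\notin R$.

(d) Let $u,v$ be earlier neighbors of $w$ in $\Gamma[K]$. If they are non-adjacent, take a separation $(u,v,S)$ with $S\subseteq an(\{u,v\})$. Then $w\notin S$, so this is a witness for $w$, and hence for $i$. This contradicts $K\cap R=\emptyset$. ∎

### B. Rebuilding the DAG

The next lemma is the main step. It removes all parents outside $W$ from a block and then orients the block in any perfect order.

**Lemma 9.** *For every perfect order of $\Gamma[K]$, there is $H\in[G]_m$ such that*
$$pa_H(w)=P\cup\{\text{earlier neighbors of }w\text{ in }\Gamma[K]\},\qquad w\in K. \tag{4}$$
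*Every node outside $K$ whose parents in $G$ lie in $W$ keeps its parents. Moreover, $u\not\perp_G v\mid S$ implies $u\not\perp_H v\mid S$ for all distinct $u,v\in W$ and all $S\subseteq W\setminus\{u,v\}$.*

*Proof.* **Construction.** Let $B=an_G(K)$ and $Z=C\setminus W$. Let $Z_1,Z_2,\dots$ be the components of $M^*[Z]$. Write $\partial Z_a$ for the neighbors of $Z_a$ in $M^*$ that lie outside $Z_a$, and put $\bar Z_a=Z_a\cup\partial Z_a$. Then $\partial Z_a\subseteq K\cup P$. Also $\partial Z_a$ meets $K$, because $C$ is connected.

Let $Y$ be the set of nodes outside $B$ with a parent in $Z$. By Lemma 8(b) and (c), $K\cup Y$ is disjoint from $an_G(R)$.

Choose a topological order of $G$ that lists $an_G(P)$ first, then the rest of $B$, and then the other nodes. We first use its restriction to $K$, which is perfect by Lemma 8(d). Define $H$ by (4) on $K$, by
$$pa_H(y)=pa_G(y)\cup\bigcup\{\bar Z_a : Z_a\cap pa_G(y)\ne\emptyset\},\qquad y\in Y,$$
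and by $pa_H(x)=pa_G(x)$ elsewhere. Since $K\cap an_G(P)=\emptyset$ and $\bar Z_a\subseteq B$, all edges respect the chosen order, so $H$ is a DAG. By Lemma 8(b), the only edges of $G$ missing from $H$ go from $Z$ to $K$.

Let $u,v\in W$, $S\subseteq W\setminus\{u,v\}$ and $\sigma=\{u,v\}\cup S$. If one of $an_G(\sigma)$ and $an_H(\sigma)$ avoids $K\cup Y$, then the two sets coincide and carry the same edges, so $G$ and $H$ give the same answer. In Steps 1 and 2 we may therefore assume that both sets meet $K\cup Y$. Put $A=an_G(\sigma\cup K)$. This set is also closed under parents in $H$, because all new parents lie in $B$.

**Step 1: if $S\in\mathcal S_m$ and $u\perp_G v\mid S$, then $u\perp_H v\mid S$.** Since $an_G(\sigma)$ meets $K\cup Y$, we have $\sigma\not\subseteq R$. By Lemma 8(a), $S$ separates $u$ from $v$ in $M_G(A)$. It suffices to show that $fa_H(x)\setminus S$ lies in one component of $M_G(A)-S$ for each $x\in A$, since then $S$ also separates $u$ from $v$ in $M_H(A)$.

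- If $x\notin K\cup Y$, the family is unchanged.
- If $x\in Y$, each added set $Z_a$ is connected, avoids $S$, and meets the clique $fa_G(x)$. Each node of $\partial Z_a$ has a neighbor in $Z_a$. The edges involved lie in $M_G(A)$ by Lemma 8(b).
- If $x\in K$, two nodes of $fa_H(x)$ either both lie in $P\subseteq fa_G(i)$ or are adjacent in $\Gamma$. In the first case they are adjacent in $M_G(A)$. In the second, if neither is in $S$, they are $d$-connected given $S$, and hence connected in $M_G(A)-S$.

**Step 2: if $u\not\perp_G v\mid S$, then $u\not\perp_H v\mid S$.** Let $M'=M_H(\sigma\cup K)$. We first show that $M'$ contains every $x\in A\setminus Z$. Follow a directed path of $G$ from $x$ until it first meets $\sigma\cup K\cup P$. The parents of $Z$ lie in $Z\cup K\cup P$, so the path could end with an edge from $Z$ to $K$ only if it started in $Z$. It is therefore a path of $H$. Since $P\subseteq an_H(K)$, the claim follows.

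Next, each $\partial Z_a$ is a clique of $M'$. Two of its nodes in $K$ are joined in $M_G(K)$ by a path whose intermediate nodes lie outside $W$. By Lemma 8(a) no query separates them, so they are adjacent in $\Gamma$ and in $H$. All other pairs lie in a common family by (4).

Call $Z_a$ *active* if it contains a $G$-parent of some $y\in Y\cap A$. In that case $\bar Z_a\subseteq fa_H(y)$ is a clique of $M'$. The families $fa_G(x)$ with $x\in A$ are of two kinds.

- If $x\in B$ and $fa_G(x)$ meets some $Z_a$, then $fa_G(x)\subseteq\bar Z_a$.
- Otherwise $x\notin Z$, the family is contained in the clique $fa_H(x)$ of $M'$, and every $Z_a$ that it meets is active.

Thus every edge of $M_G(A)$ with no end in an inactive $Z_a$ is an edge of $M'$. Moreover, the outside neighbors of an inactive $Z_a$ in $M_G(A)$ lie in $\partial Z_a$. Take a path from $u$ to $v$ in $M_G(A)-S$ and skip each maximal stretch inside an inactive $Z_a$. This gives a path in $M'-S$.

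Finally, $an_H(\sigma)$ meets $K$, since every node of $Y$ has an $H$-parent in $K$. Hence $P$ is a clique of $M_H(\sigma)$. We obtain $M'$ from $M_H(\sigma)$ by adding the missing nodes of $K$ in order. By (4), the parents of each added node already form a clique, so no new connection arises among the old nodes after $S$ is deleted. Therefore $u$ and $v$ are connected in $M_H(\sigma)-S$.

**Step 3: the blankets are preserved.** Let $j\in N$. For $y\in Y$, every node of $fa_H(y)$ lies in a $G$-family that meets $Z$. Since $NB_j\subseteq W$ in $G$, we have $j\notin fa_H(y)$. The families in (4) lie in $W$, and the remaining families are unchanged. Hence $mb_H(j)\subseteq W$.

In either DAG, the neighbors of $j$ in $M(W)$ are its blanket. By (F1), the blanket is thus the least $S\subseteq W\setminus\{j\}$ such that $j\perp w\mid S$ for all $w\in W\setminus(S\cup\{j\})$. For $S\subseteq mb_G(j)$ these statements are queries, on which the two DAGs agree. Taking $S=mb_G(j)$ gives $mb_H(j)\subseteq mb_G(j)$, and then $S=mb_H(j)$ gives equality. So $H\in[G]_m$.

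**Step 4: other perfect orders.** Reorient the edges inside $K$ according to any perfect order. The result is acyclic: list $an_H(P)$ first, then $K$ in the new order, and then the remaining nodes in the old order. The skeleton is unchanged. The only non-adjacent pairs of parents of a node in $K$ lie inside $P$, so the $v$-structures are unchanged too. Now apply (F4). ∎

**Lemma 10.** *Let $F$ be a chordal graph and $\prec$ a linear order of its nodes. There is a perfect order of $F$ with the following property. Let $J$ be any clique of neighbors of any node $j$, and let $E$ be the component of $j$ in $F-J$, with $j$ removed. If $J\prec j\prec E$, then the earlier neighbors of $j$ are exactly $J$.*

*Proof.* Repeatedly delete the $\prec$-largest simplicial node. The reverse of the deletion order is perfect.

Consider a stage at which all of $J\cup\{j\}$ remains. If a nonempty part $E'$ of $E$ remains, Dirac's theorem gives a node of $E'$ that is simplicial in $F[E'\cup J\cup\{j\}]$. It has no other remaining neighbors, so it is simplicial in the remaining graph, and it is larger than every node of $J\cup\{j\}$. If nothing of $E$ remains, then $j$ is simplicial and larger than every node of $J$. So $E$ is deleted before $j$, and $j$ before $J$. All neighbors of $j$ lie in $J\cup E$. ∎

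In particular, taking $J=\emptyset$, any chosen $w\in K_i$ can be given the parent set $P_i$ in Lemma 9.

**Lemma 11.** *If $i,j\in N$ and $K_i\cap K_j\ne\emptyset$, then $P_i=P_j$ and $K_i=K_j$.*

*Proof.* Let $w$ belong to both blocks, and take $H\in[G]_m$ with $pa_H(w)=P_i$. Each $p\in P_j$ is adjacent to $w$ in $\Gamma$. By Lemma 8(c), it is not a descendant of $w$ in $H$. Since $P_i\in\mathcal S_m$, (F3) forces $p\in P_i$. By symmetry $P_i=P_j=:P$.

By Lemma 8(c), the nodes $i$, $w$ and $j$ have the same witnesses. So each $x\in K_j$ satisfies (K2) and (K3) for $i$. Suppose that $x\ne i$ and $x\perp i\mid P$. Lemma 8(c), applied to both blocks, shows that $w\notin\{x,i\}$ and that $(x,i,P)$ is a witness for $w$. It would then be a witness for $i$, which lies in its support. This is impossible, so $K_j\subseteq K_i$. Symmetry gives equality. ∎

**Lemma 12.** *If $Q\in\mathcal L_i$, then $Q=P_i\cup J$, where $J$ is a clique of neighbors of $i$ in $\Gamma[K_i]$.*

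*Proof.* Write $P=P_i$ and $K=K_i$. By (C1) and Lemma 6(c), $Q\subseteq adj(i)$. By (C3) and Lemma 7, $P\subseteq Q$. Work in a DAG $H\in[G]_m$ that satisfies (4) with $pa_H(i)=P$. Then $J=Q\setminus P$ consists of children of $i$. Every child $w$ of $i$ has $i\in fa_H(w)\subseteq NB_i$, so $pa_H(w)\in\mathcal S_m$.

Let $q\in J$, and let $q'\in Q\setminus\{q\}$ be a non-descendant of $q$. Then $q'$ is a parent of $q$, since otherwise $(q,q',pa_H(q))$ violates (C1) by (F3). Hence $J$ is a clique and $P\subseteq pa_H(q)$.

It remains to show that $q\in K$. Suppose not. Among the children of $i$ that lie in $an_H(q)\setminus K$, let $w$ be the first in a topological order.

We claim that $P\subseteq pa_H(w)$. If $p\in P$ is not a parent of $w$, then $w\ne q$, and $(p,w,pa_H(w))$ is a separation by (F3). The edge $p\to q$ and a directed path from $w$ to $q$ make it a witness for $q$. Its support contains $i$, contrary to (C2).

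Now suppose that two parents $u,v$ of $w$ are non-adjacent in $\Gamma$. The separation supplied by Lemma 6(b) is a witness for $w$, and hence for $q$. By (C2), its support omits $i$. This has two consequences. First, every parent of $w$ other than $i$ is adjacent to $i$. It therefore lies in $P$, or it is a child of $i$ and lies in $K$ by the choice of $w$. Second, two parents of $w$ that are children of $i$ are adjacent in $\Gamma$, because any set separating them contains $i$.

Thus $pa_H(w)$ is the union of $P$ and a clique of $\Gamma[K]$ containing $i$. By (4), it is a clique of $M_H(K)$. In particular $w$ satisfies (K1) and (K3).

Let $(u,v,S)$ be a separation that is not a witness for $i$, with $w\notin\sigma$. By Lemma 8(a), $S$ separates $u$ from $v$ in $M_H(\sigma\cup K)$. Passing to $M_H(\sigma\cup K\cup\{w\})$ adds at most one simplicial node, so the separation persists. By (F1), the query is not a witness for $w$. Hence (K2) holds and $w\in K$, a contradiction. ∎

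### C. Proofs of the Main Results

*Proof of Theorem 2.* Suppose that $H\in[G]_m$ has $pa_H(i)=Q_i$ for $i\in U$. By (F3), $\Delta_i(Q_i)$ is the set of proper descendants of $i$ in $W$. Every arc in (1) therefore follows a directed path of $H$, so (1) is acyclic. Lemma 6(a) gives (C2) and (C3). Condition (C1) holds because $fa_H(i)$ is a clique of $M_H(\sigma)$ whenever $i\in\sigma$.

Conversely, let $(Q_j)_{j\in U}$ be accepted, and let $\prec$ be a topological order of (1). By Lemma 11, the distinct blocks among $K_j$, $j\in U$, are disjoint. Fix one of them, $K$. All $j\in U\cap K$ have $K_j=K$ and the same set $P_j=P$. By Lemma 12, $Q_j=P\cup J_j$ for a clique $J_j$ of neighbors of $j$ in $\Gamma[K]$.

Let $w\ne j$ lie in the component of $j$ in $\Gamma[K]-J_j$. In a DAG $H\in[G]_m$ satisfying (4), the nodes $w$ and $j$ are connected in $M_H(K)-Q_j$. Since $j\notin R_j$, Lemma 8(a) shows that $(w,j,Q_j)$ is not a separation. Hence $w\in\Delta_j(Q_j)$ and $j\prec w$. Also $J_j\prec j$.

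Lemma 10 now gives one perfect order of $\Gamma[K]$ in which each $j\in U\cap K$ has earlier neighbors $J_j$. Apply Lemma 9 with these orders to the blocks in turn, each time starting from the DAG last constructed. A treated block has all its parents in $W$, so later applications leave its parent sets unchanged. The final DAG belongs to $[G]_m$ and has parent sets $Q_j$ for all $j\in U$. ∎

*Proof of Corollary 3.* Increasing $m$ shrinks $[G]_m$, so it cannot add accepted assignments. Conversely, take an assignment accepted at order $m$ and the DAG $H$ just constructed. By Lemma 9, a pair that no subset of $W$ separates in $G$ has the same property in $H$. By hypothesis, every other pair has a separating set in $\mathcal S_m$, which is common to both DAGs.

The maximal ancestral graphs of $G$ and $H$ over $W$ encode their $d$-separations within $W$ [22], and we have just shown that they have the same adjacencies. Two such graphs are Markov equivalent if they also agree on unshielded colliders and on the collider status of nodes with a common discriminating path (the Spirtes–Richardson criterion; see [10]). In both cases, the node is a collider exactly when it is absent from any one separating set of the endpoints. So $G$ and $H$ have the same $d$-separations within $W$, and Theorem 2 shows that the assignment is accepted at every order. ∎

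*Proof of Theorem 4.* Let $G_0$ be a complete DAG on $z_1,\dots,z_k$ with a chain $z_e\to x_e\to t_e$ attached for each $e\in[k]$. Let $T=\{t_1,\dots,t_k\}$.

For $a<a'$ and $I\subseteq[k]\setminus\{a,a'\}$ with $|I|\le m$, define an alternative DAG with the same chains. Order the $z$-nodes as $z_I$, then $z_a,z_{a'}$, and then the rest, of which there is at least one. Include every forward edge except $z_a\to z_{a'}$. All these DAGs have the same blankets on $N=\{x_e,t_e:e\in[k]\}$, with $D=3k$ and $b=3$.

A test $(u,v,S)$ distinguishes $G_0$ from at most one alternative. If $u$ and $v$ lie in one chain, the path between them is unique and the answers agree. Otherwise every path runs up the chain of $u$ and down the chain of $v$. If $S$ meets either segment, the nodes are separated in all the DAGs. If it does not, they are $d$-connected whenever the tops of the two chains are adjacent. So the answers can differ only if the chains have indices $a,a'$ and $S$ blocks every two-edge path between $z_a$ and $z_{a'}$. This forces $I=\{e:z_e\in S\}$.

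If the procedure makes fewer tests on $G_0$ than there are alternatives, it behaves identically on some alternative. Choose $e\notin I\cup\{a,a'\}$. In that alternative, $(z_a,z_{a'},z_I)$ is a witness for $t_e$ and $z_a\in\Delta_{t_e}(\emptyset)$. Hence $\emptyset\notin\mathcal L_{t_e}$, and the procedure must report $x_e\to t_e$. It then reports this arrow on every DAG Markov equivalent to $G_0$. By (F4), one such DAG orders $z_e$ first among the $z$-nodes and has $t_e\to x_e\to z_e$, a contradiction. ∎

*Proof of Theorem 5.* Fix a query with partial correlation $\rho$, and put $k=n-|S|-1$. The statistic $\hat\rho$ has the distribution of the uncentered sample correlation of $k$ independent standard bivariate normal pairs $(\xi,\eta)$ with correlation $\rho$ [23, Sec. 4.3]. The mean squares of $\xi$, $\eta$, $\xi+\eta$ and $\xi-\eta$, divided by their expectations, each have the law of $\chi_k^2/k$. For $0<\epsilon<1$, we have [24, Ch. 2]
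$$\Pr(|\chi_k^2/k-1|\ge\epsilon)\le2e^{-k\epsilon^2/8}.$$

Suppose that all four ratios differ from one by less than $\epsilon$, and let $g$ be the sample mean of $\xi\eta$. The identity $4\xi\eta=(\xi+\eta)^2-(\xi-\eta)^2$ gives $|g-\rho|<\epsilon$. Also $g=\hat\rho h$, where $h$ is the geometric mean of the first two mean squares and $|h-1|<\epsilon$. Thus $|\hat\rho-\rho|<2\epsilon$.

Take $\epsilon=c/4$ and apply a union bound over the $L$ queries defined by the true neighborhoods. With the stated probability, the neighborhoods are correct and $|\hat\rho-\rho|<c/2$ for every query. We work on this event.

A declared independence has $|\rho|<c$, and a declared dependence has $|\rho|>\lambda$. By (B1), the true parent sets pass (C1). By (B2), the estimated $R_w$ contains no descendant of $w$. By (F3) and the Markov property, the estimated $\Delta_i(pa_G(i))$ contains only proper descendants of $i$. So the true parent sets also pass (C2), (C3) and the acyclicity check. This proves part 1.

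Every separation is declared independent, and every query with $|\rho|\ge\lambda+c$ is declared dependent. Additional declarations never undo a rejection. This proves part 2.

Finally, suppose that every $d$-connected query has $|\rho|\ge c$, and set $\lambda=0$. The queries in (B1) are $d$-connected by (F1), and those in (B2) are $d$-connected by the Markov property and Lemma 6(a). Both conditions therefore hold. Every query now receives its correct declaration, so the sample and population outputs coincide. ∎
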